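# SoftmaxGRPO from One Pair of Rollouts: A Short Proof of the Finite-Group Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

SoftmaxGRPO computes group advantages with a softmax over rewards. Hernandez et al. showed that, under binary rewards, its expected update is the gradient of an explicit transform of the pass probability, with a bounded weight that tends to MaxRL at low temperature. We give a shorter proof based on one observation: two rollouts with different binary rewards always have the same total softmax mass. The expected advantage therefore factors by independence, and the objective, its sharp bounds and its limits can be read from one formula. No binomial sum has to be evaluated. We also prove their large-group theorem for scalar rewards under a weaker moment assumption, and extend their three-level obstruction from groups of two to every larger group size.

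## 1 Introduction

Group-based policy gradient methods such as GRPO [1] compare $M$ rollouts of the same prompt. With binary rewards, the expected update has the form $\omega(p)\nabla_\theta p$, where $p$ is the pass probability [2]. The weight $\omega$ determines how learning is divided between easy and hard prompts. Hernandez, Koo, Xiao, Wei and Ordonez [3] computed it for softmax advantages at temperature $\tau$. Their main theorem gives the exact finite-group objective, shows that its weight is bounded, and identifies MaxRL [4] as the low-temperature limit.

Their proof conditions on the number of other successful rollouts and averages the gap between the advantages of a success and a failure. This reaches a formula quickly, but the formula is a binomial sum of differences of fractions, and its properties need further calculations. The MaxRL limit alone takes a case distinction, an identity for binomial coefficients, a correction term, a change of index and the binomial theorem.

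We compare a rollout with just one other rollout. This shows directly that a rollout with reward $r\in\{0,1\}$ has expected advantage
$$
a(r)=\omega(p)\,(r-p),
$$
where $\omega(p)$ is the mean of a single positive fraction. Averaging against the score gives the objective, and setting $r=0$ gives MaxRL.

The paper makes three contributions:

- We prove the finite-group theorem of [3], including its closed forms and limits, from this one factorization.
- We prove the large-group theorem for bounded rewards with a first moment of the score in place of a $(1+\eta)$-moment.
- We deduce the three-level obstruction from the binary theorem, for every $M\ge2$.

## 2 Related Work

**Objectives induced by binary rewards.** Davis and Recht [2] introduced the conditioning argument and the incomplete-beta form of the objective for a general class of advantages. The proof in [3] specializes their argument and is the closest earlier proof. Tajwar et al. [4] introduced MaxRL and showed that its centered estimator has truncation order $M-1$. Chen et al. [5] derive the same fact through the group's success count. Those two calculations concern the MaxRL estimator itself, which is the zero-temperature case.

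**Softmax and risk-sensitive advantages.** Up to a constant factor, the softmax advantage is the risk-sensitive advantage of Jiang et al. [6], who obtain it from the gradient of exponential utility. Decugis et al. [7] discuss its temperature limits. Yu et al. [8] write it, for binary rewards, as the centered reward times a function of the empirical pass rate. Their two factors are dependent. Our factorization has independent factors, so it passes through the expectation.

**Pairwise expansions and non-conservative updates.** Expanding a centered variable into pairwise differences is a classical device from U-statistics [9], which Zhou et al. [10] apply to GRPO. Averaging an advantage over the other rollouts is also standard; see, for example, [11]. What we add is that the random softmax denominator separates from each binary pair. Before [3], Patel et al. [12] used a curl test at $M=2$ to rule out scalar objectives for GRPO and MaxRL with three reward levels. Our obstruction uses the integral form of that test.

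## 3 SoftmaxGRPO through a Pair of Rollouts

This section contains the complete proofs. The appendix gives two refinements that they do not use.

### 3.1 Update rule

Fix a prompt $x$, a temperature $\tau>0$ and a group size $M\ge2$. (For $M=1$ the update is zero.) Draw $z_1,\dots,z_M$ independently from $\pi_\theta(\cdot\mid x)$, and write
$$
R_i=R(x,z_i),\qquad X_i=e^{R_i/\tau},\qquad g_i=\nabla_\theta\log\pi_\theta(z_i\mid x).
$$
The advantages and the unclipped on-policy update are
$$
A_i=\frac{MX_i}{X_1+\dots+X_M}-1,\qquad G_M=\frac1M\sum_{i=1}^M A_i\,g_i. \tag{1}
$$
We assume $\mathbb E\|g_1\|<\infty$. As in [3], rewards do not depend on $\theta$, and the policy satisfies the score identity [13]: $\mathbb E[f(R_1)g_1]=\nabla_\theta\mathbb E[f(R_1)]$ for fixed bounded $f$. In particular, $\mathbb E[g_1]=0$.

Let $a(r)$ be the mean of $A_1$ when $R_1$ is set to $r$ and the other rollouts are sampled. By symmetry and independence,
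$$
\mathbb E[G_M]=\mathbb E[A_1g_1]=\mathbb E[a(R_1)\,g_1]. \tag{2}
$$
Now $A_1=\sum_{j\ge2}(X_1-X_j)/(X_1+\dots+X_M)$, and these $M-1$ terms have the same mean when $X_1$ is fixed. With $B=X_3+\dots+X_M$, which is $0$ if $M=2$, we get
$$
a(r)=(M-1)\,\mathbb E\!\left[\frac{e^{r/\tau}-X_2}{e^{r/\tau}+X_2+B}\right]. \tag{3}
$$

### 3.2 The objective under binary rewards

Let $R_i\in\{0,1\}$, $p=\Pr(R_1=1)$ and $c=e^{1/\tau}$. Define
$$
\omega_{M,\tau}(p)=\mathbb E\!\left[\frac{(M-1)(c-1)}{1+c+B}\right],\qquad h_{M,\tau}(p)=\int_0^p\omega_{M,\tau}(u)\,du. \tag{4}
$$
Both are polynomials in $p$, since each summand of $B$ is $c$ with probability $p$ and $1$ otherwise.

To state the formulas of [3], put $S=R_2+\dots+R_M\sim\mathrm{Binomial}(M-1,p)$ and
$$
\Delta_s=\frac{Mc}{M+(s+1)(c-1)}-\frac{M}{M+s(c-1)}.
$$
The regularized incomplete beta function is $I_p(s+1,M-s)=M\binom{M-1}{s}\int_0^p u^s(1-u)^{M-1-s}\,du$.

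**Finite-group theorem.** *For every $M\ge2$ and $\tau>0$,*
$$
\mathbb E[G_M]=\omega_{M,\tau}(p)\,\nabla_\theta p=\nabla_\theta h_{M,\tau}(p). \tag{5}
$$
*The weight and the objective are those of [3]:*
$$
\omega_{M,\tau}(p)=\mathbb E[\Delta_S]=\sum_{s=0}^{M-1}\Delta_s\binom{M-1}{s}p^s(1-p)^{M-1-s},\qquad
h_{M,\tau}(p)=\frac1M\sum_{s=0}^{M-1}\Delta_s\,I_p(s+1,M-s). \tag{6}
$$
*For all $p\in[0,1]$,*
$$
0<\frac{(M-1)(c-1)}{1+(M-1)c}=\omega_{M,\tau}(1)\le\omega_{M,\tau}(p)\le\omega_{M,\tau}(0)=\frac{(M-1)(c-1)}{M-1+c}<M-1. \tag{7}
$$

**Proof of Eqs. (5)–(7).** For $r\in\{0,1\}$, the numerator in Eq. (3) is $(c-1)(r-R_2)$. If it is nonzero, the pair consists of one success and one failure, so $e^{r/\tau}+X_2=1+c$. Since $B$ is independent of $R_2$,
$$
\boxed{\;a(r)=\mathbb E\!\left[\frac{(M-1)(c-1)}{1+c+B}\,(r-R_2)\right]=\omega_{M,\tau}(p)\,(r-p).\;} \tag{8}
$$
Substituting into Eq. (2) gives Eq. (5), because $\mathbb E[(R_1-p)g_1]=\nabla_\theta p$. Eq. (8) also gives $\omega_{M,\tau}(p)=a(1)-a(0)$, which is $\mathbb E[\Delta_S]$ by Eq. (1). Integrating term by term completes Eq. (6). Finally, $M-2\le B\le(M-2)c$, with equality on the left when $p=0$ and on the right when $p=1$. This gives Eq. (7). ∎

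### 3.3 Limit behavior of the weight

**Low temperature.** Set $r=0$ in Eq. (8), and evaluate $a(0)$ from Eq. (1):
$$
p\,\omega_{M,\tau}(p)=-a(0)=\mathbb E\!\left[1-\frac{M}{M+S(c-1)}\right]. \tag{9}
$$
The bracket is $0$ if $S=0$, and otherwise tends to $1$ as $\tau\downarrow0$. Hence
$$
\lim_{\tau\downarrow0}\omega_{M,\tau}(p)=\frac{\Pr(S\ge1)}{p}=\frac{1-(1-p)^{M-1}}{p}. \tag{10}
$$
At $p=0$, Eq. (7) gives the limit $M-1$, which is the continuous extension of the right side. Thus the limit is the MaxRL weight of order $M-1$ on all of $[0,1]$. The proof also explains the order: a failure is penalized exactly when one of the *other* $M-1$ rollouts succeeds.

**High temperature.** As $\tau\to\infty$, we have $c-1=1/\tau+O(\tau^{-2})$. Both endpoint values in Eq. (7) then equal $\frac{M-1}{M\tau}+O(\tau^{-2})$. So does $\omega_{M,\tau}(p)$, uniformly in $p$. Up to scale, this is the constant weight of REINFORCE.

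**Large groups.** As $M\to\infty$, the law of large numbers gives $B/M\to1-p+pc$. The fraction in Eq. (4) is at most $c-1$, so bounded convergence yields
$$
\lim_{M\to\infty}\omega_{M,\tau}(p)=\frac{c-1}{1-p+pc}. \tag{11}
$$
Now let $M\to\infty$ and $\tau\downarrow0$ together, at any relative rate, with $p>0$ fixed. Since $S/M\to p$, the bracket in Eq. (9) tends to $1$ while staying in $[0,1]$. The weight therefore tends to the maximum-likelihood weight $1/p$.

### 3.4 General scalar rewards: objective and obstruction

**General-reward theorem.** *Let $R$ be bounded, and put $Z_\tau=\mathbb E[e^{R_1/\tau}]$. Then*
$$
\lim_{M\to\infty}\mathbb E[G_M]=\nabla_\theta\log Z_\tau. \tag{12}
$$

**Proof of Eq. (12).** Take the groups to be initial segments of one i.i.d. sequence. By the strong law, $A_1\to X_1/Z_\tau-1$ almost surely. Also $|A_1|\le e^{(\sup R-\inf R)/\tau}$ for every $M$. Dominated convergence gives
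$$
\mathbb E[G_M]=\mathbb E[A_1g_1]\longrightarrow\mathbb E\!\left[\left(\frac{X_1}{Z_\tau}-1\right)g_1\right]=\frac{\nabla_\theta Z_\tau}{Z_\tau}.\qquad∎
$$

Next let the reward take values $r_1<r_2<r_3$ with probabilities $p_1,p_2,p_3$, and put $t_k=e^{r_k/\tau}$. Eq. (2) and the score identity give $\mathbb E[G_M]=\sum_k a(r_k)\nabla_\theta p_k$. An objective $\Phi(p_1,p_2,p_3)$ valid for all policies must work for the policy parameterized by $(p_1,p_2)$ itself. It must therefore be a potential, on the interior of the probability triangle, for the one-form
$$
\alpha=\sum_{k=1}^3a(r_k)\,dp_k.
$$

**Finite-group obstruction.** *For $M=2$ and $t=(1,2,4)$, the form $\alpha$ has no potential. The same holds for every $M\ge2$ and almost every triple of reward levels.*

**Proof.** A potential would make the integral of $\alpha$ vanish around every interior triangle. The coefficients of $\alpha$ are polynomials in the $p_k$, so by continuity the integral around the boundary would vanish too.

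On the edge from vertex $k$ to vertex $\ell>k$, only two rewards occur. Dividing all the $X_i$ by $t_k$ leaves Eq. (1) unchanged and gives the binary problem with $c=t_\ell/t_k$. On this edge, $\alpha=(a(r_\ell)-a(r_k))\,dp_\ell$ is therefore the binary weight times $dp_\ell$. Let $W(c)$ be the integral of that weight over $[0,1]$. The boundary integral is
$$
W(t_2/t_1)+W(t_3/t_2)-W(t_3/t_1). \tag{13}
$$
For $M=2$, Eq. (4) gives $W(c)=(c-1)/(c+1)$. At $t=(1,2,4)$, Eq. (13) equals $\frac13+\frac13-\frac35=\frac1{15}\ne0$.

For any $M\ge2$, Eq. (4) shows that $W$ is rational in $c$. By Eqs. (7) and (10) and bounded convergence, $W(c)$ has a limit $H>0$ as $c\to\infty$. So Eq. (13) is a rational function of $t_2/t_1$ and $t_3/t_2$ that tends to $H+H-H>0$ as both ratios grow. Its zeros form a set of measure zero. ∎

With more than three levels, the same argument applies to any triangular face of the simplex. Appendix A shows that the exceptional set is in fact empty.

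**Scope of claims.** Like the corresponding results in [3], these statements concern the unclipped on-policy update. We make no claim about PPO clipping, the reference KL penalty or the experiments of [3].

## 4 Discussion and Conclusion

The finite-group theorem follows from the fact that a success and a failure together have softmax mass $1+c$. Table 1 lists the calculations that the proofs above replace.

| Claim | Argument in [3] | Argument here |
|---|---|---|
| Exact weight | Condition on the success count and average the advantage gap | Factor one pair term |
| Positivity and boundedness | Combine the two fractions in $\Delta_s$ and use the Bernstein form | Bound $B$, which gives sharp constants |
| MaxRL limit | Two cases, a binomial identity, a correction term, reindexing and the binomial theorem | Set $r=0$ |
| High temperature | Expand each $\Delta_s$ | Reuse the bounds |
| Scalar rewards | Pass to the limit in empirical score averages, with a $(1+\eta)$-moment | Dominated convergence for one rollout, with a first moment |
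| Three levels | Compute three coefficients and two cross-partials at $M=2$ | Apply the binary theorem on each edge, at every $M$ |

**Table 1: The two proofs, step by step.** Here $\Delta_s$ appears only to confirm that Eq. (4) agrees with the formulas of [3].

The bare identity $\mathbb E[G_M]=\mathbb E[\Delta_S]\nabla_\theta p$ already has a short proof in [2], valid for more general advantages. The saving lies in the full theorem. Eq. (8) takes about as much work as that identity, and it also supplies the sign, the sharp bounds and the limits.

## Appendix A: Further Exact Formulas

**An elementary closed form for $h_{M,\tau}$.** Under binary rewards, the objective is the mean of a shifted harmonic sum:
$$
h_{M,\tau}(p)=\mathbb E[F(S)],\qquad F(s)=\sum_{j=1}^{s}\frac{c-1}{M+j(c-1)}.
$$
Both sides vanish at $p=0$. Put $N=R_3+\dots+R_M$. Applying the product rule to the $M-1$ Bernoulli factors in the law of $(R_2,\dots,R_M)$ gives
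$$
\frac{d}{dp}\mathbb E[F(S)]=(M-1)\,\mathbb E[F(N+1)-F(N)].
$$
This equals $\omega_{M,\tau}(p)$ by Eq. (4), since $M+(N+1)(c-1)=1+c+B$.

**No triple of reward levels is exceptional.** We apply the curl test used in [3, 12] at an arbitrary $M\ge2$. Extend the coefficients of $\alpha$ to $\mathbb R^3$ by
$$
a(r_k)=-1+\sum_{\ell_2,\dots,\ell_M}p_{\ell_2}\cdots p_{\ell_M}\,\frac{Mt_k}{t_k+t_{\ell_2}+\dots+t_{\ell_M}}.
$$
On the probability triangle, the product rule gives
$$
\frac{\partial a(r_k)}{\partial p_\ell}=M(M-1)\,\mathbb E\!\left[\frac{t_k}{t_k+t_\ell+B}\right],
$$
and $dp_1\wedge dp_2=dp_2\wedge dp_3=dp_3\wedge dp_1$. With $y_{k\ell}=(t_\ell-t_k)/(t_k+t_\ell+B)$, it follows that
$$
d\alpha=M(M-1)\,\mathbb E[y_{12}+y_{23}-y_{13}]\;dp_1\wedge dp_2.
$$
Put $v_k=\frac12\log(t_k+B/2)$, so that $y_{k\ell}=\tanh(v_\ell-v_k)$. The addition formula for $\tanh$ gives $y_{12}+y_{23}-y_{13}=y_{12}\,y_{23}\,y_{13}$. Therefore
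$$
d\alpha=M(M-1)\,\mathbb E\!\left[\prod_{k<\ell}\frac{t_\ell-t_k}{t_k+t_\ell+B}\right]dp_1\wedge dp_2.
$$
The coefficient is strictly positive. Hence, for every $M\ge2$, every $\tau>0$ and any three distinct reward levels, $\alpha$ has no potential on any nonempty open subset of the triangle. At $M=2$ and $t=(1,2,4)$ the coefficient is $2/15$, the difference of the two cross-partials computed in [3].
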